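# Efficient Estimation of the Wavelength of a Hole Effect in Hybrid Covariance Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oscillating covariance functions describe spatial data with a characteristic wavelength. The usual choices, the Bessel and cardinal sine models, decay too slowly for the classical likelihood theory. This paper develops that theory for hybrid classes that combine such a hole effect with a background of Matérn or Cauchy-Matérn type. For lattice data in a convex window of size $L$ in $\mathbb R^d$, $d\ge2$, the joint maximum likelihood estimator of the wavenumber is asymptotically normal and efficient. Its rate is $L^{(d+2)/2}$, $L^{(d+1)/2}\log L$ or $L^{(d+1)/2}$, according to whether the Schoenberg measure has an atom, a one-sided pole or a two-sided pole. All three rates exceed the square root of the sample size, and all three variances are explicit. The proof reduces the Fisher information to a one-dimensional problem on each chord of the window, which we then solve.

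## 1 Introduction

Hole effects arise when high and low values of a spatial variable alternate at a typical distance. Geostatisticians describe them with Bessel and cardinal sine covariance functions (Chilès and Delfiner, 2012). The same functions model seismic ambient noise (Aki, 1957) and random waves (Berry, 1977). In these applications, the parameter with a physical meaning is the wavelength.

Recent literature offers flexible models with a hole effect (Alegría and Emery, 2023; Emery et al., 2025). Our starting point is Alegría et al. (2023), who define the mixing measure piecewise, so that one piece governs the oscillations or the memory and the other governs the smoothness. They study the estimator of the junction between the pieces by simulation, and find a rather flat likelihood. Their examples mix Gaussian kernels, which smooth the junction, so that $n$ lattice observations carry information $O(n)$ about it. Their general construction also admits the Bessel kernel. The junction is then a singular sphere of the spectrum, and its radius is the wavenumber of the hole effect. We determine how accurately this radius can be estimated.

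Existing spatial theory does not cover this problem. The increasing-domain results of Mardia and Marshall (1984) and Bachoc (2014) require covariance matrices of bounded norm, and infill theory (Castruccio, 2026) concerns high frequencies. For fields with spectral poles away from the origin, Olenko (2013) proves limit theorems for weighted averages, and Espejo et al. (2015) estimate the memory parameters of Gegenbauer models. More is known for time series. The frequency of a sinusoid can be estimated at rate $n^{3/2}$ (Walker, 1971; Hannan, 1973). A pole can be located at rate $n$, with non-standard limiting behaviour (Giraitis et al., 2001), while semiparametric methods give normal limits (Hidalgo, 2005; Ayache et al., 2020). An isotropic field differs in having a continuum of singular frequencies, one for each direction.

We obtain the optimal rate, the limit law and the efficiency bound for three classes of hole effects, in every dimension $d\geq2$. The amplitude and the background are estimated jointly with the wavenumber. To our knowledge, even the rates are new.

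Several ideas are borrowed. Treating a singular surface as a family of one-dimensional problems is familiar from Widom's trace formula (Sobolev, 2013) and from the physics of Fermi surfaces (Swingle, 2010). Diagonalizing power kernels by orthogonal polynomials goes back to Pólya and Szegő (1931), and the tridiagonal matrix in Section 3.3 is of the type studied by Ikebe (1975). Localization through Hellinger affinities follows Ibragimov and Has'minskii (1981).

Section 2 reviews the models and tools. Section 3 states and proves the main result, Section 4 evaluates it in examples, and Section 5 discusses its limits.

## 2 Background

Throughout, $d\ge2$, and $\mathbb S$ is the unit sphere of $\mathbb R^d$, with surface measure $\sigma$ and area $|\mathbb S|$. Put
$$\Omega_m(h)=\Gamma(m/2)(2/h)^{m/2-1}J_{m/2-1}(h).$$
The continuous isotropic correlation functions in $\mathbb R^d$ are the scale mixtures of $\Omega_d$ (Schoenberg, 1938). Equivalently, they have the form $W(|x|)=\int e^{ix\cdot\omega}P(d\omega)$, with $P$ a rotation invariant probability measure. We consider three cases.

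**Example 2.1 (Case (a): monochromatic wave).** Here $W=\Omega_d$, and $P$ is uniform on $\mathbb S$. This is $J_0(h)$ in the plane and $\sin(h)/h$ in space.

**Example 2.2 (Case (b): J-Bessel).** Here $W=\Omega_m$ with $d<m<d+2$, and $P$ has density proportional to
$$(1-|\omega|^2)^{-\gamma}1_{\{|\omega|<1\}},\qquad \gamma=(d+2-m)/2\in(0,1).$$
The cardinal sine model in the plane has $\gamma=1/2$.

**Example 2.3 (Case (c): cyclical long memory).** Here $P$ has density proportional to
$$\big|1-|\omega|^2\big|^{-\gamma}\big\{1_{\{|\omega|<1\}}+G(|\omega|)1_{\{|\omega|>1\}}\big\},\qquad\gamma\in(0,1),$$
where $G\ge0$ is smooth on $[1,\infty)$ with bounded support, and $\kappa=G(1)>0$.

Let $D$ be a bounded open convex set containing the origin. A centered stationary Gaussian field is observed on $\Lambda=\mathbb Z^d\cap LD$. This gives a vector $\mathbf Z$ of length $n\sim|D|L^d$, with covariance matrix $\Sigma$. For $v\in\mathbb C^\Lambda$, put $F_v(\omega)=\sum_xv_xe^{-ix\cdot\omega}$. A matrix $B$ has *symbol* $q$, a distribution on the torus $\mathbb T=(-\pi,\pi]^d$, if
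$$v^*Bv=(2\pi)^{-d}\langle q,|F_v|^2\rangle.$$
The spectral measure $f$ is normalized to be the symbol of $\Sigma$.

For $p=1,2,\infty$, let $\|B\|_p$ be the trace, Hilbert–Schmidt and operator norm of $\Sigma^{-1/2}B\Sigma^{-1/2}$. The Fisher information matrix $I_L$ satisfies $x^\top I_Lx=\frac12\|x\cdot\partial_\theta\Sigma\|_2^2$.

More generally, let $B$ be a Hermitian form and $Q$ a positive definite form. Define $\|B\|_Q^2$ as the supremum of $\sum_{i,j}|B(v_i,v_j)|^2$ over finite $Q$-orthonormal families. Contractions decrease Hilbert–Schmidt norms, so every linear map $U$ satisfies
$$Q'\circ U\le cQ\quad\Longrightarrow\quad\|B'\circ U\|_Q\le c\|B'\|_{Q'}.\tag{2.1}$$

We use two Gaussian facts. If $X$ is standard normal and $K$ is symmetric, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
$$\Pr\{|X^\top KX-\operatorname{tr}K|>x\|K\|_{\rm HS}\}\le Ce^{-cx}.\tag{2.2}$$
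If two centered Gaussian laws have relative covariance eigenvalues $\rho_i$, their Hellinger affinity is
$$\prod_i\Big(\frac{2\sqrt{\rho_i}}{1+\rho_i}\Big)^{1/2}\le\exp\Big(-c\sum_i\min\{1,(\rho_i-1)^2\}\Big).\tag{2.3}$$
Replacing the data by a statistic can only increase the affinity.

A quantity is *negligible* if it is $O(L^{-N})$ for every $N$. We write $\hat g(t)=\int g(s)e^{-ist}ds$. The smooth cutoff $\vartheta:\mathbb R\to[0,1]$ equals one on $[-\frac12,\frac12]$ and is supported in $(-1,1)$.

## 3 Likelihood Inference for Hybrid Hole-Effect Classes

### 3.1 General Construction

With $W$ fixed as in case (a), (b) or (c), consider
$$\varphi(h;\theta)=A\,W(\xi h)+\varphi_0(h;\lambda),\qquad\theta=(\xi,A,\lambda)\in\Theta.\tag{3.1}$$
In case (b), the first term mixes the kernels $\Omega_d(uh)$ over $u\in[0,\xi)$. It is thus the first piece of the general hybrid construction of Alegría et al. (2023), with junction $\xi$. Case (a) is its limit as $\gamma\to1$, and case (c) attaches a second piece at the junction.

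The set $\Theta$ is a compact box on which $\xi,A>0$, and the true value $\theta_0$ is interior. All spectra of the first term lie in a closed ball $\mathcal B$ about the origin, of radius less than $\pi$. In cases (a) and (b), this says that the wavelength exceeds two grid spacings. The background has a lattice spectral density $b_\lambda$ with the following properties.

**(B1)** It is smooth in $(\lambda,\omega)$ for $\omega\ne0$. For some $\nu>0$ and $k=1,2$,
$$c\le b_\lambda(\omega)\le C|\omega|^{\nu-d},\qquad|\partial_\lambda^kb_\lambda(\omega)|\le C(1+|\log|\omega||)^kb_\lambda(\omega).$$

**(B2)** On some closed ball $\mathcal U\subset\mathbb T\setminus\mathcal B$, distinct values of $\lambda$ give distinct functions $b_\lambda$, and the components of $\partial_\lambda b_{\lambda_0}$ are linearly independent.

In particular, $\Sigma\ge cI$.

**Remark 3.1.** Condition (B1) holds for a nugget, and for the Matérn and hybrid Cauchy-Matérn classes with or without a nugget. Indeed, the lattice density of $e^{-uh^2}$ is uniformly smooth for $u\ge1$, and is $O(u^{-d/2}e^{-|\omega|^2/4u})$ for $u\le1$. Differentiating the mixing function introduces powers of $\log u$, and the range $u<|\omega|^3$ contributes $O(1)$. These densities are analytic away from the origin, so (B2) is the usual requirement of an identifiable, non-degenerate parameterization.

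For $u\in\mathbb S$ and $z\in u^\perp$, let $\ell(u,z)$ be the length of the chord $D\cap(z+\mathbb Ru)$. Let $D_u$ be the projection of $D$ on $u^\perp$. Polar coordinates give
$$E(D):=\int_D\int_D\frac{dx\,dy}{|x-y|^{d-1}}=\frac12\int_{\mathbb S}\int_{D_u}\ell(u,z)^2\,dz\,d\sigma(u).\tag{3.2}$$
With all parameters at their true values, define

| Case | Rate $r_L$ | Information $\mathcal I$ |
|---|---|---|
| (a) | $L^{(d+2)/2}$ | $\displaystyle\frac{A}{12\lvert\mathbb S\rvert}\int_{\mathbb S}\int_{D_u}\frac{\ell(u,z)^3}{b_\lambda(\xi u)}\,dz\,d\sigma(u)$ |
| (b) | $L^{(d+1)/2}\log L$ | $\displaystyle\Big(\frac{\xi}{2\pi}\Big)^{d-1}\frac{\gamma^2}{4\pi^2(1-\gamma)}\,E(D)$ |
| (c) | $L^{(d+1)/2}$ | $\displaystyle\Big(\frac{\xi}{2\pi}\Big)^{d-1}\frac{\pi^2\gamma^2+\log^2\kappa}{4\pi^2(1-\gamma)}\,E(D)$ |

**Theorem 3.1.** *Let $\hat\theta$ maximize the Gaussian likelihood over $\Theta$. As $L\to\infty$, we have $I_L^{1/2}(\hat\theta-\theta_0)\Rightarrow N(0,I)$ and*
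$$r_L(\hat\xi-\xi_0)\Rightarrow N(0,1/\mathcal I).$$
*The model is locally asymptotically normal in $\xi$, with rate $r_L$ and information $\mathcal I$. The estimator $\hat\xi$ attains the efficiency bound of the model in which $A$ and $\lambda$ are known.*

*The estimator $\hat\lambda$ is $\sqrt n$-consistent, and so is $\hat A$ in cases (b) and (c). In case (a), $\hat A$ is asymptotically independent of $\hat\xi$, and*
$$L^{(d-1)/2}(\hat A-A_0)\Rightarrow N(0,1/\mathcal I_A),\qquad\mathcal I_A=\frac1{2A_0^2}\Big(\frac{\xi_0}{2\pi}\Big)^{d-1}\int_{\mathbb S}|D_u|\,d\sigma(u).$$

The proof occupies the rest of this section. We omit the subscript $0$ until Section 3.5.

### 3.2 Reduction to Chords

Write $\omega=(\xi+t)u$. Up to a factor that tends uniformly to one as $t\to0$, the spectral measure is
$$\{\xi^{d-1}b_\lambda(\xi u)\,dt+a\,w(dt)\}\,d\sigma(u).\tag{3.3}$$
In case (a), $w=\delta_0$ and $a=(2\pi)^dA/|\mathbb S|$. Otherwise, $a>0$ is a constant and $w$ has density
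$$w_\kappa(t)=|t|^{-\gamma}(1_{\{t<0\}}+\kappa1_{\{t>0\}}),$$
with $\kappa=0$ in case (b).

For a real distribution $q$ supported near $0\in\mathbb R$, define $T[q]$ by
$$v^*T[q]v=(2\pi)^{-d}\int_{\mathbb S}\langle q,|F_v((\xi+\cdot)u)|^2\rangle\,d\sigma(u).$$
On $L^2$ of an interval of length $\ell$, consider the forms $B(g)=\langle q,|\hat g|^2\rangle$ and $Q(g)=\int|\hat g|^2d\nu$. Put $\mathcal J_\ell(q\mid\nu)=\|B\|_Q^2$. This increases with $\ell$ and does not depend on the position of the interval. A constant in the second argument means that multiple of Lebesgue measure.

**Proposition 3.1.** *Let the supports of $q_L$ shrink to $\{0\}$, and let $|\langle q_L,H\rangle|\le L^C\|H\|_{C^2}$. Suppose that $\mathcal J_{L\ell}(q_L\mid b+aw)\to\Phi(\ell,b)$ for all $\ell,b>0$, with $\Phi$ continuous. Then*
$$L^{1-d}\|T[q_L]\|_2^2\to\Big(\frac\xi{2\pi}\Big)^{d-1}\int_{\mathbb S}\int_{D_u}\Phi\big(\ell(u,z),\xi^{d-1}b_\lambda(\xi u)\big)\,dz\,d\sigma(u).$$

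**Proof.** Fix $\varepsilon>0$. Let $D^+$ be the $\varepsilon$-neighbourhood of $D$, and let $D^-$ consist of the points of $D$ farther than $\varepsilon$ from its boundary. Both sets are convex. Take $\rho$ small compared with $\varepsilon$, and write $o_\rho(1)$ for bounds that are independent of $L$ and vanish with $\rho$.

*Patches.* A patch is the image of an open cube $Y_j\subset u_j^\perp$, centered at zero and of side at most $\rho$, under $U_j(y)=y+(1-|y|^2)^{1/2}u_j$. By Vitali's theorem, finitely many disjoint patches cover $\mathbb S$ up to measure $\rho$. Adding patches of total measure $O(\rho)$ gives a finite cover. For both families, $\sum_j|Y_j|\delta_{u_j}\to\sigma$ weakly as $\rho\to0$.

Let $k$ run over the lattice for which the functions $|Y_j|^{-1/2}e^{ik\cdot y}$ form an orthonormal basis of $L^2(Y_j)$. Put
$$p=k/\xi+su_j,\qquad I_{jk}^\pm=\{s:p\in LD^\pm\},\qquad\nu_j=\xi^{d-1}b_\lambda(\xi u_j)+aw.$$
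Define $S^\pm=\sum_{j,k}\mathcal J_{|I^\pm_{jk}|}(q_L\mid\nu_j)$, using the cover for $S^+$ and the disjoint family for $S^-$. Empty intervals contribute zero.

For a fixed smooth $\phi$ supported in $(-\rho,\rho)\times Y_j$, consider
$$K(x;k,s)=\iint\phi(t,y)\exp\{i(st+k\cdot y-(\xi+t)U_j(y)\cdot x)\}\,dt\,dy.$$
The gradient of the phase has length at least $c|x-p|-C\rho|x|$, and its higher derivatives are $O(|x|)$. If $\min(|x|,|p|)\le CL$ and $|x-p|\ge\varepsilon L$, repeated integration by parts therefore gives
$$|K(x;k,s)|\le C_N(L+|x|+|p|)^{-N}\quad\text{for every }N.\tag{3.4}$$

*Upper bound.* On the cover, choose real $\psi_j\in C_c^\infty(Y_j)$ such that the images of the measures $\psi_j^2dy$ add up to $\sigma$. Given $v$, define $g_{jk}$ by
$$\hat g_{jk}(t)=\vartheta(t/\rho)|Y_j|^{-1/2}\int F_v((\xi+t)U_j(y))\psi_j(y)e^{ik\cdot y}dy.$$
For large $L$, Parseval's identity and (3.3) give
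$$\sum_{j,k}\langle q_L,|\hat g_{jk}|^2\rangle=(2\pi)^dv^*T[q_L]v,\qquad\sum_{j,k}\int|\hat g_{jk}|^2d\nu_j\le(1+o_\rho(1))(2\pi)^dv^*\Sigma v.$$
We have $g_{jk}(s)=\sum_xv_xK(x;k,s)$ for a suitable $\phi$. By (3.4), restricting $g_{jk}$ to $I^+_{jk}$ changes its transform by a negligible multiple of $|v|$, in both $C^2$ and $L^2$, even after summation over $j,k$. Since $\Sigma\ge cI$, (2.1) yields
$$\|T[q_L]\|_2\le(1+o_\rho(1))\sqrt{S^+}+o(1).$$

*Lower bound.* On the disjoint family, choose $\psi_j$ with $\psi_j^2d\sigma\le dy$ and $c_j:=|Y_j|^{-1}\int\psi_j^2d\sigma\ge1-\rho$. Given $g_{jk}\in L^2(I^-_{jk})$, put
$$F((\xi+t)U_j(y))=\vartheta(t/\rho)\psi_j(y)|Y_j|^{-1/2}\sum_k\hat g_{jk}(t)e^{-ik\cdot y},$$
and $F=0$ elsewhere. Parseval's identity now gives
$$\int|F|^2df\le(1+o_\rho(1))\sum_{j,k}\int|\hat g_{jk}|^2d\nu_j.$$
The Fourier coefficient of $F$ at $x$ has the form $\sum_{j,k}\int g_{jk}(s)\overline{K(x;k,s)}\,ds$. Let $v$ consist of the coefficients on $\Lambda$. By (3.4), $\|F-F_v\|_{C^2}$ is a negligible multiple of $\sum\|g_{jk}\|_{L^1}$.

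Pull back the form $(2\pi)^dT[q_L]$ by the map $(g_{jk})\mapsto v$. Its $(j,k)$ diagonal block is $c_j\langle q_L,|\hat g_{jk}|^2\rangle$ plus an error. The error is negligible on $L^1\times L^1$, so its kernel and its Hilbert–Schmidt norm are negligible. Applying (2.1) and discarding the off-diagonal blocks gives
$$\|T[q_L]\|_2\ge(1-o_\rho(1))\sqrt{S^-}-o(1).$$

*Passage to the limit.* The interval $I_{jk}^\pm$ is $L$ times the chord of $D^\pm$ with direction $u_j$ and offset $z=k/(\xi L)$. These offsets have density $|Y_j|(\xi L/2\pi)^{d-1}$. By monotonicity, the convergence to $\Phi$ is locally uniform in $\ell>0$ and bounded near $\ell=0$. Thus $L^{1-d}S^\pm$ converge as Riemann sums. Let $\rho\to0$, and then $\varepsilon\to0$. ∎

### 3.3 The Problem on a Chord

For poles, the one-dimensional problem has an exact solution.

**Proposition 3.2.** *For $\kappa>0$,*
$$\mathcal J_\ell(w_\kappa'\mid w_\kappa)=\lim_{\varepsilon\downarrow0}\mathcal J_\ell(w_\kappa'\mid\varepsilon+w_\kappa)=\ell^2\,\frac{\pi^2\gamma^2+\log^2\kappa}{4\pi^2(1-\gamma)}.\tag{3.5}$$
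*For the one-sided pole,*
$$\lim_{\varepsilon\downarrow0}\frac{\mathcal J_\ell(w_0'\mid\varepsilon+w_0)}{\log^2\varepsilon}=\frac{\ell^2}{4\pi^2(1-\gamma)}.\tag{3.6}$$

**Proof.** By scaling, we may work on $(-1,1)$. Put $\mu=-\log(\kappa)/(2\pi)$. The inner product
$$(g_1,g_2)=\frac1{2\pi}\int\hat g_1\overline{\hat g_2}\,w_\kappa\,dt$$
is continuous on $L^2(-1,1)$. Its convolution kernel is
$$k(s)=\frac{\sqrt\kappa\,\Gamma(1-\gamma)}\pi|s|^{\gamma-1}\sin\pi(\gamma/2\mp i\mu),\qquad\pm s>0.$$

*An orthogonal basis.* Let $\alpha=-\gamma/2-i\mu$ and $R(s)=(1-s)^\alpha(1+s)^{\bar\alpha}$. Let $p_j$ be the monic Jacobi polynomials with parameters $(\alpha,\bar\alpha)$. The classical identities (Szegő, 1975, Chapter 4) extend to these parameters by analytic continuation. With $m_j=j-\gamma/2$, they read
$$sp_j=p_{j+1}+B_jp_j+C_jp_{j-1},\qquad B_j=\frac{-i\gamma\mu}{2m_jm_{j+1}},\qquad C_j=\frac{j(j-\gamma)(m_j^2+\mu^2)}{m_j^2(4m_j^2-1)},$$
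$$\int_{-1}^1Rp_jp_l\,ds=\delta_{jl}\,C_1\cdots C_j\,\frac{2^{1-\gamma}|\Gamma(1+\alpha)|^2}{\Gamma(2-\gamma)}.$$
The functions $g_j=Rp_j$ belong to $L^2(-1,1)$ and span a dense subspace.

For $x\in(-1,1)$, consider
$$\frac{\sqrt\kappa\,\Gamma(1-\gamma)}{2\pi i}\oint(z-x)^{\gamma-1}(z-1)^\alpha(z+1)^{\bar\alpha}p_j(z)\,dz$$
over a large circle. The three exponents add up to $-1$, so the integrand is single valued off $[-1,1]$. Collapsing the contour gives $(k*g_j)(x)$, because the jumps across $(x,1)$ and $(-1,x)$ carry the factors $-2i\sin\pi\alpha$ and $-2i\sin\pi\bar\alpha$. Expanding at infinity gives a polynomial in $x$ of degree $j$, with leading coefficient $\sqrt\kappa\,\Gamma(j+1-\gamma)/j!$. Hence the $g_j$ are orthogonal, and
$$(g_j,g_j)=\sqrt\kappa\,\frac{\Gamma(j+1-\gamma)}{j!}\int_{-1}^1 Rp_j^2\,ds.\tag{3.7}$$

*The exact formula.* Since $\hat g'=-i\,\widehat{sg}$, the form associated with $-w_\kappa'$ is $-i\{(sg,\tilde g)-(g,s\tilde g)\}$. It is continuous on $L^2(-1,1)$ and tridiagonal in the normalized basis. Its $j$th diagonal entry is $2\operatorname{Im}B_j$.

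By (3.7), the ratio $\rho_j^2=(g_j,g_j)/(g_{j-1},g_{j-1})$ equals $C_j(j-\gamma)/j$. The entry $(j-1,j)$ therefore has squared modulus
$$(\rho_j-C_j/\rho_j)^2=\frac{\gamma^2(m_j^2+\mu^2)}{m_j^2(4m_j^2-1)}.$$
With $V(x)=(x^2+\mu^2)/\{x^2(2x+1)\}$, we have
$$\frac{\gamma^2\mu^2}{m_{j-1}^2m_j^2}+\frac{2\gamma^2(m_j^2+\mu^2)}{m_j^2(4m_j^2-1)}=\gamma^2\{V(m_{j-1})-V(m_j)\}.\tag{3.8}$$
The squared entries thus add up to $\gamma^2V(m_0)=(\gamma^2+4\mu^2)/(1-\gamma)$, which is the value in (3.5) for $\ell=2$. For the limit in (3.5), monotonicity gives the upper bound, and restriction to the span of $g_0,\dots,g_N$ gives the lower bound.

*The one-sided pole.* Let $w_+(t)=t^{-\gamma}1_{\{t>0\}}$. Choose $C_*$ such that $\int|\hat g|^2w_+\le C_*\int|\hat g|^2$ on $L^2(-1,1)$, and take $\kappa=\varepsilon/C_*$. The form associated with $w_+'$ has a bounded kernel. Since $w_\kappa=w_0+\kappa w_+$,
$$\mathcal J_2(w_0'\mid\varepsilon+w_0)^{1/2}=\mathcal J_2(w_\kappa'\mid\varepsilon+w_0)^{1/2}+O(1).$$
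As forms, $w_\kappa\le\varepsilon+w_0$. The upper bound in (3.6) now follows from (3.5).

For the lower bound, fix $N$ and note that $\mu\to\infty$. The recurrence gives $\|g_j\|_{L^2}^2=O(\mu^{2j})$. Equation (3.7) and Stirling's formula give $(g_j,g_j)\asymp\kappa\mu^{2j+1-\gamma}$. On the span of $g_0,\dots,g_N$, it follows that
$$\varepsilon\|g\|^2_{L^2}=O(\mu^{\gamma-1})\,(g,g).$$
Hence $\varepsilon+w_0\le(1+o(1))w_\kappa$ as forms on that span. By (3.8),
$$\liminf_{\varepsilon\downarrow0}\mu^{-2}\mathcal J_2(w_\kappa'\mid\varepsilon+w_0)\ge\frac4{1-\gamma}-\frac{\gamma^2}{m_N^2(2m_N+1)}.$$
Let $N\to\infty$. ∎

### 3.4 The Fisher Information

Put $\beta=L^{3/2}$ in case (a), and $\beta=L$ otherwise. Then $\beta L^{(d-1)/2}\le r_L$.

**Lemma 3.1.** *For every $\eta>0$ and $k=1,2$, uniformly on $\Theta$,*
$$\|\partial_\xi^k\Sigma\|_\infty\le CL^\eta\beta^k,\qquad\|\partial_\xi^k\Sigma\|_1\le CL^{d-1+\eta}\beta^k,\qquad\|\partial_\lambda^k\Sigma\|_\infty\le CL^\eta,\qquad\|\partial_A\Sigma\|_\infty\le C.$$
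*In case (a), also $\|\partial_A\Sigma\|_1\le CL^{d-1+\eta}$.*

**Proof.** The operator bound for $A$ follows from $0\le A\partial_A\Sigma\le\Sigma$. For $\lambda$, split the frequencies at $|\omega|=L^{-K}$, with $K\nu>d$. Above this level, (B1) loses only powers of $\log L$. Below it, the bound $|F_v|^2\le n|v|^2$ gives a contribution $O(|v|^2)$.

The first term of (3.1) contributes $A\int|F_v(\xi\omega)|^2P(d\omega)$ to $v^*\Sigma v$. By the Leibniz rule and the Cauchy–Schwarz inequality, the operator bound for $\xi$ follows from
$$\int|\partial_r^iF_v(\xi\omega)|^2P(d\omega)\le C(L^\eta\beta)^{2i}\,v^*\Sigma v,\qquad i=1,2,\tag{3.9}$$
where $\partial_r$ is the radial derivative and $\eta>0$ is arbitrary.

Parseval's identity gives $\int_{\mathbb T}|\nabla^iF_v|^2\le CL^{2i}|v|^2$ for all $i$. This handles frequencies away from the sphere. Near it, regard $H(t)=F_v((\xi+t)\,\cdot)$ as a function with values in $L^2(\mathbb S)$. Integrating the derivative of $\|H^{(i)}\|^2$ gives
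$$\sup_t\|H^{(i)}(t)\|\le CL^{i+1/2}|v|,$$
which proves (3.9) in case (a).

In the other cases, cut the $t$-axis at the multiples of $\delta=L^{-1-\eta}$. On each piece, polynomials $\Pi$ of degree less than $N$ satisfy
$$\int\|\Pi^{(i)}\|^2w\le C_N\delta^{-2i}\int\|\Pi\|^2w.$$
This follows by scaling on the two pieces next to zero, and because $w$ is comparable to a constant on each other piece. Apply it to the Taylor polynomials of $H$. When $N\eta\ge1/2$, the $i$th derivative of the remainder is $O(\delta^{N-i}L^{N+1/2}|v|)=O(\delta^{-i}|v|)$. Summing over the pieces proves (3.9).

For the trace norms, cover the shell $|t|\le\tau$, where $\tau\ge1/L$, with $O(L^d\tau)$ cubes of side $1/L$. Require $F_v$ to vanish to order $\lceil\log L\rceil$ at their centers. This defines a subspace of codimension $O(L^d\tau\log^dL)$. By Taylor's formula, $F_v/|v|$ is negligible in $C^2$ on the shell for $v$ in this subspace. Thus a matrix whose symbol is supported in the shell, and is polynomially bounded as a functional on $C^2$, has only that many non-negligible singular values. This settles case (a).

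In cases (b) and (c), decompose the symbol of $\partial_\xi^k\Sigma$ with a smooth dyadic partition in $t$. The piece on $|t|\asymp\tau\ge1/L$ is bounded by $C\tau^{-k}f$. By subtraction, the central piece has operator norm $O(L^\eta\beta^k)$. Multiply each operator norm by the corresponding count and add the $O(\log L)$ terms. ∎

Let $s_L=L^{(d-1)/2}$ in case (a), and $s_L=L^{d/2}$ otherwise. Put
$$R_L=\operatorname{diag}(r_L,s_L,L^{d/2},\dots,L^{d/2}),\qquad M_L=R_L^{-1}I_LR_L^{-1}.$$

We shall use the *tapered waves* $v_x=L^{-d/2}\psi(x/L)e^{i\omega\cdot x}$, with $\psi$ in a bounded subset of $C_c^\infty(D)$. By Poisson summation, $F_v$ is the periodization of $L^{d/2}\hat\psi(L(\cdot-\omega))$. Fix a radial taper $\chi\ge0$ with $\int\chi^2=1$. Fix also a closed ball $\mathcal U'\subset\{0<|\omega|<\min_\Theta\xi\}$.

In cases (b) and (c), the restriction of $f_\theta$ to $\mathcal U\cup\mathcal U'$ determines $\theta$, and has linearly independent derivatives at the true value. Indeed, $\mathcal U$ determines $\lambda$, and on $\mathcal U'$ the remaining term is a constant times $A\xi^{2\gamma-d}(\xi^2-|\omega|^2)^{-\gamma}$.

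**Proposition 3.3.** *The first row of $M_L$ tends to $(\mathcal I,0,\dots,0)$. In case (a), the second row tends to $(0,\mathcal I_A,0,\dots,0)$. For large $L$, the smallest eigenvalue of $M_L$ is bounded away from zero.*

**Proof.** In case (a), $\partial_\xi\Sigma=T[-a\delta_0']$ and $\partial_A\Sigma=T[a\delta_0/A]$. On $(-\ell/2,\ell/2)$, the functions $1$ and $is$ are orthogonal for the measure $b+a\delta_0$. Their squared norms are $2\pi b\ell+a\ell^2$ and $2\pi b\ell^3/12$. Both derivative forms annihilate the orthogonal complement of these functions.

On their span, the form of $-a\delta_0'$ has zero diagonal and off-diagonal entry $a\ell^4/12$. The form of $a\delta_0$ has the single diagonal entry $a\ell^2$. Thus Proposition 3.1 applies to $q_L=-xL^{-3/2}a\delta_0'+ya\delta_0/A$, with
$$\Phi(\ell,b)=x^2\frac{a\ell^3}{12\pi b}+\frac{y^2}{A^2}.$$
The leading $2\times2$ block of $M_L$ therefore tends to $\operatorname{diag}(\mathcal I,\mathcal I_A)$.

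In cases (b) and (c), put $q=-a\vartheta(L^{1/4}t)w_\kappa'$. Since $tw_\kappa'=-\gamma w_\kappa$, the symbol of $\partial_\xi\Sigma-T[q]$ is a function bounded by $CL^{1/4}f$. Hence
$$\|\partial_\xi\Sigma-T[q]\|_2=O(L^{d/2+1/4})=o(r_L).$$
The cutoff is also harmless on a chord, because Plancherel's identity gives
$$\mathcal J_{L\ell}(q+aw_\kappa'\mid b)\le CL\int(q+aw_\kappa')^2dt=O(L^{7/4}).$$
By scaling,
$$\mathcal J_{L\ell}(aw_\kappa'\mid b+aw_\kappa)=L^2\mathcal J_\ell(w_\kappa'\mid L^{-\gamma}b/a+w_\kappa).$$
Apply Propositions 3.1 and 3.2 to $q/(L\log L)$ in case (b), and to $q/L$ in case (c). With (3.2), this gives $(M_L)_{11}\to\mathcal I$.

Call a coordinate *ordinary* if its rate in $R_L$ is $L^{d/2}$. Pair the trace and operator bounds of Lemma 3.1. This shows that the entries of $M_L$ between ordinary coordinates and the others are $O(L^{2\eta-1/2})$.

It remains to bound the ordinary block from below. For any unit vector $x$ in these coordinates, $|x\cdot\partial_\theta f|\ge c$ on a ball of fixed radius inside $\mathcal U\cup\mathcal U'$. Take the waves with taper $\chi$ at the points of $L^{-1}\mathbb Z^d$ in that ball. There are at least $cL^d$ of them. Their Gram matrix for $\Sigma$ has entries $O((1+L|\omega-\omega'|)^{-N})$, and hence bounded norm. Their diagonal entries for $x\cdot\partial_\theta\Sigma$ are $x\cdot\partial_\theta f(\omega)+o(1)$. By (2.1), $\|x\cdot\partial_\theta\Sigma\|_2^2\ge cL^d$. ∎

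### 3.5 The Maximum Likelihood Estimator

The likelihood may have many local maxima in $\xi$. We first exclude those outside
$$\mathcal N=\{\theta:\ \beta|\xi-\xi_0|\le L^{-1/20},\ |A-A_0|\le L^{-1/5},\ |\lambda-\lambda_0|\le L^{-1/5}\}.$$

**Lemma 3.2.** *For large $L$ and all $\theta\in\Theta\setminus\mathcal N$, the Hellinger affinity between the laws of $\mathbf Z$ under $\theta$ and $\theta_0$ is at most $\exp(-cL^{1/10})$.*

**Proof.** Consider tapered waves at $cL^{1/2}$ frequencies, separated by $L^{-1/2}$ from each other and from their negatives on $\mathbb T$. Take tapers with $L^2$ norms bounded below, and write $V_\theta=v^*\Sigma_\theta v$. The spectral measures have bounded mass. Hence the real and imaginary parts of the statistics $v^*\mathbf Z$ have a diagonal covariance matrix, with entries $V_\theta/2\ge c$, up to negligible errors.

By (2.3), it suffices to find a segment or arc of frequencies, of fixed length, on which
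$$|V_\theta/V_{\theta_0}-1|\ge cL^{-1/5}.\tag{3.10}$$

On $\mathcal U\cup\mathcal U'$, the taper $\chi$ gives $V_\theta=f_\theta(\omega)+O(1/L)$. By identifiability and compactness, $|f_\theta-f_{\theta_0}|\ge c|\lambda-\lambda_0|$ on a ball of fixed radius. In cases (b) and (c), the same holds with $|\theta-\theta_0|$ on the right. We may therefore assume that $|\lambda-\lambda_0|\le L^{-1/5}$, and in cases (b) and (c) that $|\theta-\theta_0|\le L^{-1/5}$. The background then contributes $O(L^{-1/5})$ to $V_\theta-V_{\theta_0}$ at the frequencies used below. Put $s=L(\xi-\xi_0)$.

*Cases (b) and (c).* Here $|s|>L^{-1/20}$. Use the taper $\chi$ at $\omega=(\xi_0+x/L)u$, with $x$ bounded. Integration in polar coordinates gives $V_{\theta_0}=O(L^\gamma)$ and
$$V_\theta-V_{\theta_0}=L^\gamma\big[c_0\{\Psi(x-s)-\Psi(x)\}+O(L^{-1/5})\big],\qquad\Psi(x)=\int|\hat\chi(p)|^2w_\kappa(x+p_1)\,dp,$$
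with $c_0>0$. The function $\Psi$ is continuous, positive and vanishes at infinity. Choose $K$ such that $\Psi\le\Psi(0)/2$ outside $[-K,K]$. Telescoping along $0,-s,-2s,\dots$ gives an $x\in[-K,K]$ with $|\Psi(x-s)-\Psi(x)|\ge c\min(1,|s|)$. This proves (3.10) for every $u$.

*Case (a).* At $\omega=\xi u$, use the taper defined by
$$\hat\psi(p)=(1+s^2)^{-1/2}(p\cdot u+s)\hat\chi(p).$$
These tapers form a bounded family, with $L^2$ norms bounded below.

On the true sphere, $p=L(\xi_0u'-\xi u)$ satisfies
$$p\cdot u+s=-L\xi_0|u'-u|^2/2=O(|p|^2/L).$$
That sphere thus contributes $O(1/L)$ to $V_{\theta_0}$, and $V_{\theta_0}\asymp1$. On the sphere of radius $\xi$, we have $p\cdot u=O(|p|^2/L)$. Its contribution to $V_\theta$ is at least $cLs^2/(1+s^2)-O(1/L)$. If $\beta|\xi-\xi_0|>L^{-1/20}$, then $Ls^2>L^{-1/10}$, and (3.10) follows.

Otherwise, $|s|\le L^{-1/2}$ and $|A-A_0|>L^{-1/5}$. The taper $\chi$ at $\omega=\xi_0u$ then gives $V_\theta=L\{c_0A+O(L^{-1/2})\}$, and (3.10) follows again. ∎

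**Proof of Theorem 3.1.** Let $\mathcal L(\theta)$ be the log-likelihood ratio with respect to $\theta_0$. With probability tending to one, $|\mathbf Z|^2\le L^{d+1}$. On this event, $\mathcal L$ has Lipschitz constant at most $L^C$, because $\Sigma_\theta\ge cI$.

Markov's inequality for $e^{\mathcal L/2}$ and Lemma 3.2 give
$$\Pr\{\mathcal L(\theta)\ge-1\}\le C\exp(-cL^{1/10}),\qquad\theta\notin\mathcal N.$$
A union bound over a net of polynomial size shows that $\hat\theta\in\mathcal N$ with probability tending to one.

For $\theta\in\mathcal N$, put $\zeta=R_L(\theta-\theta_0)$ and $|\zeta|_M^2=\zeta^\top M_L\zeta\ge c|\zeta|^2$. Let dots denote derivatives along the segment from $\theta_0$ to $\theta$. The only nonzero second derivatives of $\Sigma$ are $\partial_\xi^2\Sigma$, $\partial_\lambda^2\Sigma$ and $\partial_A\partial_\xi\Sigma=\partial_\xi\Sigma/A$. Lemma 3.1 and the inequality $\|B\|_2^2\le\|B\|_1\|B\|_\infty$ give
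$$\|\dot\Sigma\|_\infty\le CL^{-1/21},\qquad\|\ddot\Sigma\|_2\le CL^{-1/21}|\zeta|.$$
By Gronwall's inequality, all covariance matrices on the segment lie within a factor $1+O(L^{-1/21})$ of $\Sigma_0$. Write $\Sigma_0^{-1/2}\Sigma_\theta\Sigma_0^{-1/2}=I+K$, and let $K_i$ be the derivative of $K$ in $\zeta_i$ at zero. Taylor's formula yields
$$\|K\|_{\rm op}\le CL^{-1/21},\qquad\Big\|K-\sum_i\zeta_iK_i\Big\|_{\rm HS}\le CL^{-1/21}|\zeta|_M.$$
Since $\|\sum_i\zeta_iK_i\|^2_{\rm HS}=2|\zeta|_M^2$, the same bounds hold for $\tilde K=I-(I+K)^{-1}$.

With $X=\Sigma_0^{-1/2}\mathbf Z$,
$$\mathcal L=\tfrac12(X^\top\tilde KX-\operatorname{tr}\tilde K)+\tfrac12\{\operatorname{tr}\tilde K-\log\det(I+K)\}.$$
The second term is $-\frac14\|K\|_{\rm HS}^2\{1+O(\|K\|_{\rm op})\}$. Put $\Delta_i=\frac12(X^\top K_iX-\operatorname{tr}K_i)$. Apply (2.2), with $x=\log^2L$, to $\tilde K-\sum_i\zeta_iK_i$ on a net of polynomial size, and extend by the Lipschitz bound. With probability tending to one,
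$$\big|\mathcal L(\theta)-\zeta^\top\Delta+\tfrac12|\zeta|_M^2\big|\le L^{-1/30}(1+|\zeta|_M^2)\qquad\text{for all }\theta\in\mathcal N.\tag{3.11}$$

The vector $\Delta$ has covariance $M_L$, and Lemma 3.1 gives $\|K_i\|_{\rm op}\to0$. Every unit linear combination of $M_L^{-1/2}\Delta$ is thus a weighted sum of independent centered $\chi_1^2$ variables, with variance one and largest weight tending to zero. By Lyapunov's theorem, $M_L^{-1/2}\Delta\Rightarrow N(0,I)$.

Comparing (3.11) at $\hat\zeta$ with its value at zero gives $|\hat\zeta|_M=O_P(1)$. Comparing with its value at $M_L^{-1}\Delta$ then gives
$$M_L^{1/2}\hat\zeta=M_L^{-1/2}\Delta+o_P(1).$$
This proves the rates. It also proves joint normality, because $M_L^{1/2}R_L$ and $I_L^{1/2}$ differ by a deterministic orthogonal factor.

Multiply the last display by the first row of $M_L^{1/2}$, which is bounded. Proposition 3.3 gives
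$$r_L(\hat\xi-\xi_0)=\Delta_1/\mathcal I+o_P(1).\tag{3.12}$$
In case (a), the second row gives the assertion about $\hat A$ in the same way.

Finally, (3.11) with $A=A_0$ and $\lambda=\lambda_0$ is local asymptotic normality, with central sequence $\Delta_1$. By Hájek's convolution theorem, no regular estimator in that submodel has asymptotic variance below $1/\mathcal I$. The expansion (3.12) shows that $\hat\xi$ is regular and attains this bound. ∎

## 4 Illustrations

### 4.1 A Bessel Wave with a Nugget

In case (a), let the background be a nugget of variance $\tau^2$. Since $\int_0^\ell\int_0^\ell|s-t|\,ds\,dt=\ell^3/3$, polar coordinates give
$$\mathcal I=\frac A{2|\mathbb S|\tau^2}\int_D\int_D|x-y|^{2-d}\,dx\,dy.$$
In the plane, therefore,
$$n(\hat\xi-\xi)\Rightarrow N(0,4\pi\tau^2/A)$$
for every convex window. The relative asymptotic variance of $\hat A$ is the wavelength $2\pi/\xi$ divided by the perimeter of $LD$. Thus the area determines the precision of the wavenumber, while the perimeter determines that of the amplitude.

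### 4.2 The Cardinal Sine Model

In space, this model falls under case (a), with rate of order $n^{5/6}$. On a planar section it falls under case (b), with rate of order $n^{3/4}\log n$. The unit disc has $E(D)=16\pi/3$, so a disc of radius $L$ gives
$$L^{3/2}\log L\,(\hat\xi-\xi)\Rightarrow N(0,3\pi^2/\xi).$$
This limit involves neither the amplitude nor the background. In the chord problem they enter through a logarithm, so convergence should be slow, and standard errors are better computed from $I_L$.

In cases (b) and (c), the Riesz rearrangement inequality for $E(D)$ shows that the ball is asymptotically optimal among convex windows of a given volume.

## 5 Conclusions and Perspectives

A hybrid model can combine a hole effect with Matérn smoothness and Cauchy memory, and estimating the latter two costs nothing, to first order, in the estimation of the wavelength. The accuracy is set by the singularity of the Schoenberg measure at the junction and by the chords of the window. Our results assume a centered Gaussian field and a known shape $W$. They do not treat Bessel models with $m\ge d+2$, whose spectral densities are bounded. Two further questions seem natural.

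### Irregular Designs

The lower bound in Proposition 3.1 uses Fourier inversion on the lattice. For scattered sites we expect the same rates, with an effective noise level replacing $b_\lambda(\xi u)$ in case (a). We have not proved this.

### Anisotropic Hole Effects

The reduction to chords is local on the singular surface. It should extend to ellipsoids, with the chords taken along their normals. This would give efficiency bounds for geometric anisotropy in hole-effect models.

## References

Aki, K. (1957). Space and time spectra of stationary stochastic waves, with special reference to microtremors. *Bulletin of the Earthquake Research Institute*, 35:415–456.

Alegría, A. and Emery, X. (2023). Versatile parametric classes of covariance functions that interlace anisotropies and hole effects. arXiv:2306.04483.

Alegría, A., Ramírez, F., and Porcu, E. (2023). Hybrid parametric classes of isotropic covariance functions for spatial random fields. arXiv:2301.05602.

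Ayache, A., Fradon, M., Nanayakkara, R., and Olenko, A. (2020). Asymptotic normality of simultaneous estimators of cyclic long-memory processes. arXiv:2011.06229.

Bachoc, F. (2014). Asymptotic analysis of the role of spatial sampling for covariance parameter estimation of Gaussian processes. *Journal of Multivariate Analysis*, 125:1–35.

Berry, M. V. (1977). Regular and irregular semiclassical wavefunctions. *Journal of Physics A*, 10:2083–2091.

Castruccio, S. (2026). Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977.

Chilès, J.-P. and Delfiner, P. (2012). *Geostatistics: Modeling Spatial Uncertainty*. Wiley, 2nd edition.

Emery, X., Bevilacqua, M., and Porcu, E. (2025). Matérn and Generalized Wendland correlation models that parameterize hole effect, smoothness, and support. arXiv:2501.00558.

Espejo, R. M., Leonenko, N. N., Olenko, A., and Ruiz-Medina, M. D. (2015). On a class of minimum contrast estimators for Gegenbauer random fields. arXiv:1501.04712.

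Giraitis, L., Hidalgo, J., and Robinson, P. M. (2001). Gaussian estimation of parametric spectral density with unknown pole. *Annals of Statistics*, 29:987–1023.

Hannan, E. J. (1973). The estimation of frequency. *Journal of Applied Probability*, 10:510–519.

Hidalgo, J. (2005). Semiparametric estimation for stationary processes whose spectra have an unknown pole. *Annals of Statistics*, 33:1843–1889.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Ikebe, Y. (1975). The zeros of regular Coulomb wave functions and of their derivatives. *Mathematics of Computation*, 29:878–887.

Mardia, K. V. and Marshall, R. J. (1984). Maximum likelihood estimation of models for residual covariance in spatial regression. *Biometrika*, 71:135–146.

Olenko, A. (2013). Limit theorems for weighted functionals of cyclical long-range dependent random fields. arXiv:1307.2419.

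Pólya, G. and Szegő, G. (1931). Über den transfiniten Durchmesser (Kapazitätskonstante) von ebenen und räumlichen Punktmengen. *Journal für die reine und angewandte Mathematik*, 165:4–49.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18(82):1–9.

Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Annals of Mathematics*, 39:811–841.

Sobolev, A. V. (2013). Pseudo-differential operators with discontinuous symbols: Widom's conjecture. *Memoirs of the American Mathematical Society*, 222(1043).

Swingle, B. (2010). Entanglement entropy and the Fermi surface. *Physical Review Letters*, 105:050502.

Szegő, G. (1975). *Orthogonal Polynomials*. American Mathematical Society, 4th edition.

Walker, A. M. (1971). On the estimation of a harmonic component in a time series with stationary independent residuals. *Biometrika*, 58:21–36.
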